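# Input switching sets a sharp limit on information encoding in linear neural populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear circuit of one excitatory and one inhibitory population is known to encode the full entropy of an infinitely slow input at its edge of stability. We ask how much of this entropy must be missing from the instantaneous activity when the input switches at a finite rate, and which connectivity misses least. We prove that, at every finite rate, this circuit carries the least information at the edge of stability. For long switching times $\tau_{\rm input}$, its optimal inhibition lies at a distance of order $1/\ln\tau_{\rm input}$ from the edge, and the loss is of order $(\ln\tau_{\rm input})^2/\tau_{\rm input}$, with explicit constants. In the same limit, we derive an exact variational formula for the smallest loss among all stable linear networks of $N$ populations with unconstrained weights. For a binary input, it exceeds the loss of the Bayesian observer by a factor $1+2/(\pi^2N)+o(1/N)$. Excitatory-inhibitory chains approach this optimum, whereas normal connectivity cannot bring the factor below about $1.31$ at any size.

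---

Neural populations represent stimuli that are both noisy and changing. Averaging over long times suppresses the noise, but it also mixes the present stimulus with earlier ones. Mutual information measures how well a circuit resolves this conflict without assuming a particular decoder [1]. The outcome depends on the recurrent connectivity, which sets the relaxation times and, when it is non-normal, can amplify selected activity patterns and extend the memory of past inputs [2,3].

Barzon, Busiello, and Nicoletti [4] showed that a linear excitatory-inhibitory circuit captures the entire entropy of a switching input as it approaches instability. Their calculation takes the input to be infinitely slow before tuning the circuit, whose relaxation time diverges at the edge. In Ising systems and networks of stochastic neurons, finite signal or readout times are known to move the optimum away from criticality [5,6]. In filtering theory, the Bayesian observer of a jump process and its error probability for rare jumps are classical [7,8], and a single leaky integrator is known to be suboptimal [9,10]. Optimal linear networks have also been found for estimating a concentration at a prescribed time [11]. To our knowledge, however, the information that the best network of a given size can hold on a switching input has not been determined.

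In this work, we solve this problem for linear networks, to leading order in the switching rate. We first show that the slow-input and edge-of-stability limits give opposite conclusions when exchanged. We then express the missing information as a geometric functional of the step response. Minimizing it yields the optimal inhibition in the circuit of Ref. [4], the limit for any number of populations, and the cost of normal connectivity.

We consider $N$ populations with linear activation, with time in units of the neural timescale:

$$
\dot{\boldsymbol x}=-(r-\hat A)\boldsymbol x+h(t)\,\boldsymbol b+\sqrt{2D}\,\boldsymbol\xi . \tag{1}
$$

Here $r,D>0$, the $\xi_\mu$ are independent white noises, and $\boldsymbol b=(1,0,\dots,0)^T$. The network is stable if all eigenvalues of $r-\hat A$ have positive real part. The circuit of Ref. [4] has $\boldsymbol x=(x_E,x_I)$ and

$$
\hat A=\begin{pmatrix}w&-kw\\ w&-kw\end{pmatrix},\qquad w,k\ge0 . \tag{2}
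$$

For $w>r$, it is stable above the edge $k_c=1-r/w\in(0,1)$.

As in Ref. [4], the input takes the values $i\Delta h$, with $i=0,\dots,M$. It jumps from level $0$ to each other level at rate $\tilde q_\uparrow/\tau_{\rm input}$, and returns at rate $\tilde q_\downarrow/\tau_{\rm input}$. At stationarity, each of these $2M$ transitions occurs with the same frequency $\nu$. We define

$$
\nu=\frac{\tilde q_\uparrow\tilde q_\downarrow}{(M\tilde q_\uparrow+\tilde q_\downarrow)\tau_{\rm input}},\qquad
\epsilon=\frac{4D\nu}{\Delta h^2},\qquad L=\ln\frac1\epsilon,\qquad t_*=\frac{4DL}{\Delta h^2}.
$$

Our object is the stationary missing information

$$
\mathcal H=H_{\rm input}-I_{\boldsymbol x,h}=H\big(h(t)\,|\,\boldsymbol x(t)\big). \tag{3}
$$

When $\tau_{\rm input}\to\infty$, we keep $M,\Delta h,D,r,\tilde q_\uparrow,\tilde q_\downarrow$ fixed and allow the connectivity to depend on $\tau_{\rm input}$. The symbol $\simeq$ means that the ratio of the two sides tends to one.

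We begin with the circuit in Eq. (2) and its difference mode $u=x_E-x_I$ [2]. In the Supplemental Material (SM), Sec. S1, we prove that *for every finite $\tau_{\rm input}$ and every $w>r$,*

$$
\lim_{k\downarrow k_c}I_{\boldsymbol x,h}(w,k)=I_{u,h}=\inf_{(w',k')\ \rm stable}I_{\boldsymbol x,h}(w',k'). \tag{4}
$$

*Moreover, $H_{\rm input}-I_{u,h}$ exceeds a positive constant independent of $\tau_{\rm input}$.* At the edge, the critical mode averages over infinitely many switches and says nothing about the current level. The circuit then does no better than two uncoupled populations.

To locate the optimum, we need the missing information when the relaxation is slow but still faster than the input. We measure time in units of $t_*$ and introduce the noise-whitened impulse response

$$
\boldsymbol g(s)=\hat G^{-1/2}e^{-\hat Ks}\boldsymbol b,\qquad
\hat K=t_*(r-\hat A),\qquad
\hat G=\int_0^\infty e^{-\hat Ks}e^{-\hat K^Ts}ds .
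$$

This kernel matters only up to an orthogonal transformation. The step response is $\boldsymbol m(s)=\int_0^s\boldsymbol g$, with limit $\boldsymbol m_\infty$, and we set $J(s)=|\boldsymbol m(s)|^2$. Level $l$ has the rest point $l\boldsymbol m_\infty$. At a time $s$ after a transition $i\to j$, the mean activity is displaced from this point by

$$
\boldsymbol d_{ijl}(s)=(i-l)\boldsymbol m_\infty+(j-i)\boldsymbol m(s).
$$

With $(\cdot)_+$ the positive part and the first sum running over the $2M$ transitions, let

$$
\Phi[\boldsymbol g]=\sum_{i\to j}\ \sum_{l\ne j}\int_0^\infty\big(1-|\boldsymbol d_{ijl}(s)|^2\big)_+\,ds
\quad\text{if }|\boldsymbol m_\infty|\ge2, \tag{5}
$$

and $\Phi[\boldsymbol g]=\infty$ otherwise. *If $N$ is fixed and the kernels converge in $L^1$ to $\boldsymbol g$ as $\tau_{\rm input}\to\infty$, then*

$$
\liminf\frac{\mathcal H}{\epsilon L^2}\ge\Phi[\boldsymbol g],
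\qquad\text{and}\qquad
\frac{\mathcal H}{\epsilon L^2}\to\Phi[\boldsymbol g]\ \text{ if }|\boldsymbol m_\infty|\ne2 \tag{6}
$$

(SM, Sec. S2). Intuitively, each rest point is surrounded by a unit ball in which noise is a likelier explanation of the activity than a recent switch. These balls must not overlap, and information is lost while the response lies in the ball of a wrong level.

Eq. (6) also connects the two settings studied in Ref. [4]. The separation parameter in their bounds is $\eta=LJ(\infty)$, while their information on a prolonged Gaussian stimulus of variance $\sigma_h^2$ is $\frac12\ln[1+\sigma_h^2t_*J(t/t_*)/2D]$. Long-time accuracy thus enters as the constraint $\eta\ge4L$, to leading order, and the transient response determines the loss.

We can now tune the inhibition (SM, Sec. S4). *For the circuit in Eq. (2) with fixed $w>r$, as $\tau_{\rm input}\to\infty$,*

$$
\inf_{k>k_c}\mathcal H\simeq(1+k_c^2)\,\Phi_1\,\epsilon L^2,\qquad
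\Phi_1=4\sum_{j=1}^M\int_{1/2}^{j}\frac{1-4\,{\rm dist}(t,\mathbb Z)^2}{t}\,dt . \tag{7}
$$

*Every choice of $k$ that attains this asymptotic value satisfies*

$$
k-k_c\simeq\frac{\Delta h^2}{8Dw(1+k_c^2)\,L},\qquad \eta\simeq4L . \tag{8}
$$

The optimum therefore approaches the edge only logarithmically. Explicitly, $\Phi_1=10-12\ln2\approx1.68$ for $M=1$, and $\Phi_1=44-132\ln2+48\ln3\approx5.24$ for $M=2$.

A natural benchmark is the Bayesian observer, which knows the whole past of the noisy drive $h+\sqrt{2D}\,\xi_1$. No device that receives the input only through this drive can do better, whether it is linear or not. Its missing information is

$$
\mathcal H_{\rm Bayes}\simeq\Phi_\infty\,\epsilon L^2,\qquad \Phi_\infty=\sum_{j=1}^M\frac1{j^2}. \tag{9}
$$

This is the entropic counterpart of the error probability in Ref. [8], and we recover it in Sec. S5. With the values $M=2$, $w=2$, $r=1$ used in Ref. [4], the optimally tuned circuit asymptotically misses about $5.2$ times as much.

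We next ask how much of this gap other connectivities can close. Let $\mathcal H_N$ be the infimum of $\mathcal H$ over all stable networks of $N$ populations. We call *mode space* the real solution space $V\subset L^2(0,\infty)$ of a stable scalar linear differential equation with constant coefficients. We write $\Phi[V]$ for Eq. (5) when the components of $\boldsymbol g$ form an orthonormal basis of $V$. *For every $N$,*

$$
\lim_{\tau_{\rm input}\to\infty}\frac{\mathcal H_N}{\epsilon L^2}=\Phi_N:=\inf_{\dim V\le N}\Phi[V]. \tag{10}
$$

*The limit is unchanged if $\hat A$ must be tridiagonal and obey Dale's law*, meaning that each column has a single sign (SM, Sec. S3). For $N=1$, this is the constant in Eq. (7).

The gap to the Bayesian observer closes at a sharp rate. Let

$$
W(s)=\sum_{j=1}^Mj^2\,\mathbb 1_{\{s\le j^{-2}\}},\qquad S=\int_0^1\sqrt{W(s)}\,ds .
$$

*Then*

$$
\Phi_N\ge\Phi_\infty+\frac{2S^2}{\pi^2(N+M)}\ \text{ for all }N,
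\qquad
\lim_{N\to\infty}N(\Phi_N-\Phi_\infty)=\frac{2S^2}{\pi^2} \tag{11}
$$

(SM, Sec. S5). For a binary input, $S=\Phi_\infty=1$. Our construction is a chain of excitatory-inhibitory pairs whose damped oscillations store the Fourier components of the recent drive. One much slower population retains the previous level and keeps the response away from the other rest points.

Non-normality is necessary for this convergence, as it is for extensive Fisher memory [3]. *Any stable networks with $\hat A\hat A^T=\hat A^T\hat A$, even of a size that grows with $\tau_{\rm input}$, obey*

$$
\liminf_{\tau_{\rm input}\to\infty}\frac{\mathcal H}{\mathcal H_{\rm Bayes}}\ge\frac1{2\beta}\approx1.31,
\qquad
\beta=\max_{a>0}\frac{2a-3+4e^{-a}-e^{-2a}}{a^2}. \tag{12}
$$

*For $M=1$, symmetric networks of two populations come arbitrarily close to this bound* (SM, Sec. S6). For a binary input, further populations therefore help at leading order only if their coupling is non-normal.

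Taken together, these results turn the conflict between speed and accuracy into a single optimization problem. In the two-population circuit, the best strategy is to integrate just long enough to separate neighboring levels, and the necessary time grows as the logarithm of the switching time. Larger networks gain by meeting this requirement with one slow mode and using the others to respond quickly.

The scope of the results is limited in several ways. Eq. (4) uses the identical rows of Eq. (2). The other results are leading-order statements, with $\tau_{\rm input}\to\infty$ taken before $N\to\infty$ in Eq. (11). We have not bounded their corrections, which may be sizable because $L$ grows slowly. The optimal chains use arbitrarily strong synapses, and extracting their information may require a nonlinear readout. Eq. (6) offers a starting point for including limits on synaptic strength, while saturating activations call for a separate analysis.

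---

# Supplemental Material

We observe the system at time $0$. Let $X_0=h(0)/\Delta h$, and let $P_j$ be the posterior probability that $X_0=j$. Then

$$
\mathcal H=\mathbb E[-\ln P_{X_0}]\ge\mathbb E[1-P_{X_0}], \tag{S1}
$$

and $\mathcal H\le\mathbb E[-\ln Q_{X_0}]$ for any other probability vector $Q$ computed from the observation.

We use the following standard facts [12]. Relative entropy is jointly convex. Mutual information is lower semicontinuous under convergence in law. For two laws $\mathbb P,\mathbb P'$ and a function $0<P\le1$, the Donsker–Varadhan inequality gives

$$
\mathbb E[-\ln P]\ge-\ln\mathbb E'[P]-D_{\rm KL}(\mathbb P\|\mathbb P'). \tag{S2}
$$

If both laws are Gaussian with covariance $v$ times the identity and means at distance at most $d$, the Neyman–Pearson lemma gives

$$
\mathbb E[1-P]+\mathbb E'[P]\ge2\Pr\!\big(\mathcal N(0,1)>d/(2\sqrt v)\big). \tag{S3}
$$

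By averaging, Eq. (S3) also holds for two mixtures of such Gaussians if every mean in one is within $d$ of every mean in the other.

## S1. Information at the edge of stability

For the circuit in Eq. (2), let $u=x_E-x_I$, $z=x_E-kx_I$, and $\gamma=r+w(k-1)=w(k-k_c)$. Then

$$
\dot u=-ru+h+\sqrt{2D}(\xi_E-\xi_I),\qquad
\dot z=-\gamma z+h+\sqrt{2D}(\xi_E-k\xi_I). \tag{S4}
$$

The joint law of $(u,h)$ does not depend on $w$ or $k$. Hence $I_{\boldsymbol x,h}\ge I_{u,h}$ for all stable parameters, and it remains to prove the reverse inequality as $k\downarrow k_c$. Since $k_c<1$, the pair $(u,z)$ determines $\boldsymbol x$ near the edge.

Given the input history, $(u,z)$ is Gaussian with

$$
{\rm Var}\,u=\frac{2D}r,\qquad {\rm Var}\,z=\frac{D(1+k^2)}\gamma,\qquad {\rm Cov}(u,z)=\frac{2D(1+k)}{r+\gamma}.
$$

Set $c=r(1+k)/(r+\gamma)$, which stays bounded. The noise in $z'=z-cu$ is independent of the pair formed by $u$ and the input history. Its variance $v$ diverges as $\gamma\to0$.

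Fix $T$, and let $\mathcal F_T$ be the input history before time $-T$. The conditional mean of $z'$ is a function of $\mathcal F_T$ plus a term bounded by $B=(1+c)M\Delta h\,T$. The capacity bound for a Gaussian channel gives $I(X_0;z'|u,\mathcal F_T)\le B^2/2v\to0$. Therefore

$$
\liminf_{k\downarrow k_c}\mathcal H\ge\liminf_{k\downarrow k_c}H(X_0|u,z',\mathcal F_T)=H(X_0|u,\mathcal F_T).
$$

Now let $T\to\infty$. Two copies of the input with arbitrary histories before $-T$ can be coupled to agree after $-T/2$, with probability tending to one uniformly in those histories. Their conditional means of $u$ then differ by at most $M\Delta h\,e^{-rT/2}/r$. Thus the law of $(X_0,u)$ given $\mathcal F_T$ converges to its unconditional law in total variation, uniformly in the history.

Conditional entropy is uniformly continuous in this distance. Indeed, couple two copies of $(X_0,u)$ so that they differ with probability $\delta$. Conditioning on whether they differ changes either entropy by at most the binary entropy of $\delta$. After this conditioning, the two entropies differ by at most $\delta\ln(M+1)$. Hence $H(X_0|u,\mathcal F_T)\to H(X_0|u)$, which proves Eq. (4).

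Finally, the conditional mean of $u$ always lies in $[0,M\Delta h/r]$. Applying Eqs. (S1) and (S3) to the laws of $u$ given $X_0=0$ and $X_0=1$ bounds $H(X_0|u)$ below, independently of $\tau_{\rm input}$.

## S2. Missing information for slow inputs

Let $X_s=h(-st_*)/\Delta h$ be the level at age $s\ge0$. In these units, the drive is

$$
dY_s=X_s\,ds+(2L)^{-1/2}dB_s,
$$

with $B$ a standard Brownian motion. Solving Eq. (1) shows that $\boldsymbol x(0)$ is an invertible linear function of

$$
\boldsymbol y=\bar{\boldsymbol y}+\boldsymbol\zeta,\qquad
\bar{\boldsymbol y}=\int_0^\infty\boldsymbol g_L(s)X_s\,ds,\qquad
\boldsymbol\zeta\sim\mathcal N\big(0,(2L)^{-1}\mathbb 1\big), \tag{S5}
$$

where $\boldsymbol g_L$ is the kernel and $\boldsymbol\zeta$ is independent of $X$. This section applies to any observation of the form (S5). We write $J_L(s)=|\int_0^s\boldsymbol g_L|^2$.

Fix a horizon $T$. Since $\nu t_*=\epsilon L$, there are three cases on the age interval $[0,T]$:

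- The event $E_l$ that $X\equiv l$. Its probability is bounded away from zero.
- Exactly one switch, from the older level $i$ to the current level $j$, at age $s$. We denote it by $E_{ij}(s)$. Its density in $s$ is $\epsilon L(1+o(1))$, uniformly.
- Two or more switches. This has probability $O(\epsilon^2L^2)$.

By the Markov property, the conditional law of the older history depends only on $X_T$.

Suppose that $\boldsymbol g_L\to\boldsymbol g$ in $L^1$. Replacing $\boldsymbol g_L$ by $\boldsymbol g$ and freezing $X$ beyond age $T$ changes $\bar{\boldsymbol y}$ by at most $M\|\boldsymbol g_L-\boldsymbol g\|_1+M\int_T^\infty|\boldsymbol g|$. Thus, for any $\delta>0$ and all large $T$ and $L$,

$$
|\bar{\boldsymbol y}-l\boldsymbol m_\infty|\le\delta\ \text{ on }E_l,\qquad
|\bar{\boldsymbol y}-i\boldsymbol m_\infty-(j-i)\boldsymbol m(s)|\le\delta\ \text{ on }E_{ij}(s). \tag{S6}
$$

### A lower bound for all networks

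For the lower bounds, we may assume $\mathcal H\le\epsilon L^3$, since otherwise $\mathcal H/\epsilon L^2>L$. Eq. (S1) then gives $\mathbb E[P_j|E_l]=O(\epsilon L^3)$ for $l\ne j$. Let $D_{ijl}(s)$ be the relative entropy of the law of the observation given $E_{ij}(s)$ with respect to its law given $E_l$. By Eq. (S2) and $-\ln P_j\ge0$,

$$
\mathbb E[-\ln P_j\,|\,E_{ij}(s)]\ge\big(L-D_{ijl}(s)\big)_+-O(\ln L),\qquad l\ne j. \tag{S7}
$$

For $l=i$, the older histories have the same law and can be coupled to coincide. Joint convexity then gives $D_{iji}(s)\le L(j-i)^2J_L(s)$. Integrating over single switches,

$$
\frac{\mathcal H}{\epsilon L^2}\ge2\sum_{j=1}^M\int_0^T\big(1-j^2J_L(s)\big)_+ds-o(1). \tag{S8}
$$

The error term is independent of the network and of its size, and no convergence of the kernels is needed. The same argument applies when the observation is the whole path $Y$. In that case, the Cameron–Martin formula replaces $J_L(s)$ by $s$.

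### The lower bound in Eq. (6)

Let $\boldsymbol g_L\to\boldsymbol g$. If $|\boldsymbol m_\infty|<2$, apply Eqs. (S1), (S3), and (S6) to $E_0$ and $E_1$. This gives

$$
\mathcal H\ge\exp\!\big[-L(|\boldsymbol m_\infty|+2\delta)^2/4-o(L)\big].
$$

For small $\delta$, it follows that $\mathcal H/\epsilon L^2\to\infty$.

If $|\boldsymbol m_\infty|\ge2$, joint convexity and Eq. (S6) give $D_{ijl}(s)\le L(|\boldsymbol d_{ijl}(s)|+2\delta)^2$. Insert this in Eq. (S7), integrate, and let $L\to\infty$, $T\to\infty$, and $\delta\to0$, in this order. By monotone convergence,

$$
\liminf\frac{\mathcal H}{\epsilon L^2}\ge\sum_{i\to j}\int_0^\infty\max_{l\ne j}\big(1-|\boldsymbol d_{ijl}(s)|^2\big)_+ds .
$$

The open unit balls around the rest points are disjoint, so the maximum equals the sum over $l\neq j$. The right-hand side is $\Phi[\boldsymbol g]$.

### The upper bound in Eq. (6)

Let $|\boldsymbol m_\infty|>2$. Choose $1<R<|\boldsymbol m_\infty|/2$ and $0<\delta<R-1$. We use the decoder

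$$
Q_l\propto e^{\alpha_l},\qquad \alpha_l=L\big(R^2-|\boldsymbol y-l\boldsymbol m_\infty|^2\big)_+ .
$$

At most one $\alpha_l$ is nonzero. Considering the cases $\alpha_j>0$ and $\alpha_j=0$ separately gives

$$
-\ln Q_j\le\sum_{l\ne j}\alpha_l+Me^{-\alpha_j}\le(LR^2+M)e^{-\alpha_j}. \tag{S9}
$$

On $E_j$, Eq. (S6) implies $\alpha_j\ge L\big((R-\delta)^2-|\boldsymbol\zeta|^2\big)_+$. Choose $0<\theta<1$ with $\theta(R-\delta)^2>1$. Then

$$
\mathbb E[e^{-\alpha_j}|E_j]\le e^{-\theta L(R-\delta)^2}\,\mathbb E\,e^{\theta L|\boldsymbol\zeta|^2}
=(1-\theta)^{-N/2}\epsilon^{\theta(R-\delta)^2}.
$$

Histories with no switch therefore contribute $o(\epsilon)$ to the expected loss. Those with two or more switches contribute $O(\epsilon^2L^3)=o(\epsilon)$.

For one switch, we use the first inequality in Eq. (S9). The function $\alpha_l/L$ is $2R$-Lipschitz in $\boldsymbol y$, and $\mathbb E|\boldsymbol\zeta|\to0$. Hence

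$$
\limsup\frac{\mathcal H}{\epsilon L^2}\le\sum_{i\to j}\sum_{l\ne j}\int_0^\infty\Big(R^2-\big(|\boldsymbol d_{ijl}(s)|-\delta\big)_+^2\Big)_+ds .
$$

Since $|\boldsymbol d_{ijl}(s)|\to|j-l||\boldsymbol m_\infty|>2$, the integrands have a common bounded support when $R+\delta\le2$. Letting $\delta\to0$ and $R\to1$ completes the proof of Eq. (6).

## S3. Optimal networks of a given size

For a mode space $V$ with orthonormal basis $\boldsymbol g_V$, the observation $\boldsymbol y_V=\int\boldsymbol g_V\,dY$ has the form (S5). Denote its missing information by $\mathcal H_V$. With $\Pi_V$ the orthogonal projection onto $V$,

$$
J_V(s)=\|\Pi_V\mathbb 1_{[0,s]}\|^2,\qquad
|\boldsymbol d_{ijl}(s)|=\sup_{v\in V,\ \|v\|=1}\Big[(j-l)\int_0^sv+(i-l)\int_s^\infty v\Big].
$$

These quantities and $|\boldsymbol m_\infty|$ can only increase when $V$ is enlarged. The terms with $l=i$ in Eq. (5) sum to

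$$
\Psi[V]=2\sum_{j=1}^M\int_0^\infty\big(1-j^2J_V(s)\big)_+ds\le\Phi[V].
$$

We define $\Psi$ without any constraint on $\boldsymbol m_\infty$. Dilating time by a factor $c>1$ replaces $\boldsymbol m(s)$ by $\sqrt c\,\boldsymbol m(s/c)$. It therefore multiplies $|\boldsymbol m_\infty|$ by $\sqrt c$, and multiplies $\Phi$ and $\Psi$ by at most $c$.

### Networks and mode spaces

Given a network, let $p(\lambda)=\det(\lambda+\hat K)$, and let $V$ be the solution space of $p(d/ds)v=0$. We call the eigenvalues of $\hat K$, with multiplicity, the rates of $V$. By the Cayley–Hamilton theorem, the components of $e^{-\hat Ks}\boldsymbol b$ lie in $V$. Thus $\boldsymbol x(0)$ is a linear function of $\boldsymbol y_V$ plus independent noise from the other populations, and

$$
\mathcal H\ge\mathcal H_V. \tag{S10}
$$

Conversely, fix $V$ and take $L$ so large that ${\rm Re}\,\lambda<rt_*$ for all its rates $\lambda$. To a real rate, assign an excitatory population with self-coupling $r-\lambda/t_*$. To a conjugate pair, assign the excitatory-inhibitory block

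$$
\begin{pmatrix}2(r-{\rm Re}\,\lambda/t_*)&-|r-\lambda/t_*|^2\\ 1&0\end{pmatrix}.
$$

Connect the last population of each block to the first of the next, with weight $+1$ if the source is excitatory and $-1$ if it is inhibitory. The resulting $\hat A$ is tridiagonal, obeys Dale's law, and has the prescribed rates. Its subdiagonal has no zeros, so $\boldsymbol b$ is a cyclic vector. The components of $e^{-\hat Ks}\boldsymbol b$ therefore form a basis of $V$.

We suppress the downstream noise by amplification, as in the feedforward networks of Ref. [3]. Replace $\hat A$ by $\hat\Gamma\hat A\hat\Gamma^{-1}$, where $\hat\Gamma={\rm diag}(1,\Lambda,\dots,\Lambda)$ and $\Lambda>0$. This preserves all signs. The vector $\hat\Gamma^{-1}\boldsymbol x$ obeys the original equation with all noises except the first divided by $\Lambda$. As $\Lambda\to\infty$, it converges to an invertible linear function of $\boldsymbol y_V$. Lower semicontinuity and Eq. (S10) give $\mathcal H\to\mathcal H_V$.

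If $\dim V<N$, we add uncoupled populations. If $\Phi[V]<\infty$, an arbitrarily small dilation ensures $|\boldsymbol m_\infty|>2$, so that Eq. (6) applies. This proves $\limsup\mathcal H_N/\epsilon L^2\le\Phi_N$ using only tridiagonal networks that obey Dale's law.

### Adding one slow mode

We claim that every mode space $U$ satisfies

$$
\Phi_{\dim U+1}\le\Psi[U]. \tag{S11}
$$

We may assume $\Psi[U]<\infty$, which forces $J_U(\infty)\ge1$. After an arbitrarily small dilation, $J_U(\infty)>1$. There is then an $s_0$ such that the distances computed in $U$ satisfy $|\boldsymbol d_{ijl}(s)|\ge1$ for all $s\ge s_0$ and $l\ne j$.

Let $V=U+\mathbb R\,e^{-as}$. Testing with the unit vector $\sqrt{2a}\,e^{-as}$ shows that, in $V$, we have $|\boldsymbol m_\infty|\ge\sqrt{2/a}$ and

$$
|\boldsymbol d_{ijl}(s)|\ge\sqrt{2/a}\,(1-Mas_0)\qquad\text{for }s\le s_0,\ l\ne i .
$$

For small $a$, the constraint in Eq. (5) holds and all terms with $l\notin\{i,j\}$ vanish. Hence $\Phi[V]=\Psi[V]\le\Psi[U]$, which proves the claim.

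### Arbitrary sequences of networks

Consider any sequence of $N$-population networks with $L\to\infty$, and let $V_L$ be their mode spaces. Pass to a subsequence along which $\mathcal H/\epsilon L^2$ tends to its lower limit and each rate converges on the Riemann sphere. Call a rate regular if its limit is finite and has positive real part. The regular rates define a mode space $U_L\subset V_L$, and their limits define a mode space $U$.

Applying Gram–Schmidt to the fundamental solutions of the corresponding differential equations gives bases with $\boldsymbol g_{U_L}\to\boldsymbol g_U$ in $L^1$. Indeed, these solutions depend continuously on the coefficients and obey a uniform exponential bound. If all rates are regular, Eqs. (S10) and (6) give $\liminf\mathcal H/\epsilon L^2\ge\Phi[U]\ge\Phi_N$.

Otherwise, list the regular rates first. The complexification of $V_L$ has the Takenaka–Malmquist orthonormal basis $e_1,\dots,e_N$ [13], with Laplace transforms

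$$
\frac{\sqrt{2\,{\rm Re}\,\lambda_n}}{\lambda+\lambda_n}\prod_{n'<n}\frac{\lambda-\bar\lambda_{n'}}{\lambda+\lambda_{n'}} .
$$

Its first $\dim U$ elements span the complexification of $U_L$. The Fourier transforms satisfy $|\hat e_n(\omega)|^2=2\,{\rm Re}\,\lambda_n/|i\omega+\lambda_n|^2$. For a rate that is not regular, this density either concentrates at a point or leaves every bounded interval. In both cases, $e_n\to0$ weakly in $L^2$ by the Cauchy–Schwarz inequality. Consequently $J_{V_L}(s)\to J_U(s)$ for every $s$.

Eqs. (S10) and (S8), with bounded convergence and then $T\to\infty$, give

$$
\liminf\frac{\mathcal H}{\epsilon L^2}\ge\Psi[U]. \tag{S12}
$$

Since $\dim U\le N-1$, Eq. (S11) shows that this is at least $\Phi_N$. This proves Eq. (10). If no rate is regular, then $J_U=0$ and the bound in Eq. (S12) is infinite.

## S4. Optimal inhibition in the two-population circuit

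The rates of the circuit in Eq. (2) are $rt_*\to\infty$ and $a_L=\gamma t_*$. If $a_L$ tends to $0$ or $\infty$ along a subsequence, no rate is regular and $\mathcal H/\epsilon L^2\to\infty$. It remains to treat $a_L\to a\in(0,\infty)$, in which case $k\to k_c$.

Normalize the noise in each of the variables $z$ and $u$ of Eq. (S4) to variance $1/2L$. Their kernels become

$$
\sqrt{\frac{2a_L}{1+k^2}}\,e^{-a_Ls}\qquad\text{and}\qquad\sqrt{rt_*}\,e^{-rt_*s}.
$$

The second tends to zero in $L^1$. By the covariances in Sec. S1, the correlation between the two noises also tends to zero. The whitened kernel therefore converges to a single exponential, with

$$
|\boldsymbol m(s)|=\frac{1-e^{-as}}\rho,\qquad \rho^2=\frac{a(1+k_c^2)}2 .
$$

The constraint in Eq. (5) reads $\rho\le1/2$. For both transitions between $0$ and $j$, the distances to the wrong rest points have the form $|je^{-as}-n|/\rho$ with integer $n\neq0$. Only $1\le n\le j$ contribute. Substituting $je^{-as}=n+\rho v$ gives

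$$
\Phi=(1+k_c^2)\sum_{1\le n\le j\le M}\int_{-1}^{v_{nj}}\frac{1-v^2}{\rho\,(n+\rho v)}\,dv,
$$

where $v_{nj}=1$ for $n<j$ and $v_{jj}=0$.

The denominator has derivative $n+2\rho v>0$ with respect to $\rho$ when $\rho<1/2$. Thus $\Phi$ is continuous and strictly decreasing on $(0,1/2]$. At $\rho=1/2$, the substitution $t=n+v/2$ gives the value in Eq. (7). By Eq. (6), this value is a lower bound for every sequence, and it is approached by taking $\rho\uparrow1/2$. This proves Eq. (7).

Strict monotonicity forces $\rho\to1/2$ along every asymptotically optimal sequence. Equivalently, $a_L\to1/[2(1+k_c^2)]$ and $J_L(\infty)\to4$, which is Eq. (8). The same calculation without the factor $1+k_c^2$ evaluates Eq. (10) for $N=1$.

## S5. Large networks

For a mode space $V$, let $\ell_V(s)=s-J_V(s)$. This is the squared distance of $\mathbb 1_{[0,s]}$ from $V$. Splitting each integral in $\Psi$ at $s=j^{-2}$ gives

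$$
\Psi[V]=\Phi_\infty+2\int_0^1W\ell_V\,ds+2\sum_{j=1}^M\int_{j^{-2}}^\infty\big(1-j^2J_V(s)\big)_+ds . \tag{S13}
$$

Let $\mathcal I_p=((p+1)^{-2},p^{-2}]$ for $p<M$, and $\mathcal I_M=(0,M^{-2}]$. On $\mathcal I_p$, the function $\sqrt W$ equals $\omega_p=(1^2+\dots+p^2)^{1/2}$. With $\omega_0=0$,

$$
S=\sum_{p=1}^M\omega_p|\mathcal I_p|=\sum_{p=1}^M\frac{\omega_p-\omega_{p-1}}{p^2}.
$$

### Lower bound

We use the Karhunen–Loève argument for approximating Brownian motion from linear measurements [14]. Define a positive trace-class operator $C$ on $L^2(0,\infty)$ by

$$
\langle f,Cf\rangle=\int_0^1W(s)\Big(\int_0^sf\Big)^2ds,
$$

and let $c_1\ge c_2\ge\dots$ be its eigenvalues. If $\dim V\le N$, then ${\rm tr}(\Pi_VC)\le c_1+\dots+c_N$. Hence

$$
\int_0^1W\ell_V\,ds={\rm tr}\,C-{\rm tr}(\Pi_VC)\ge\sum_{n>N}c_n .
$$

On each $\mathcal I_p$, take the functions $\cos[\pi n'(s-\inf\mathcal I_p)/|\mathcal I_p|]$ with $n'\ge1$, extended by zero. They are mutually orthogonal both in $L^2$ and for the form $C$. Their Rayleigh quotients are $(\omega_p|\mathcal I_p|/\pi n')^2$.

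For $x=n+M-1$, the number of these quotients that are at least $(S/\pi x)^2$ is

$$
\sum_p\big\lfloor x\,\omega_p|\mathcal I_p|/S\big\rfloor>x-M=n-1 .
$$

The min-max principle gives $c_n\ge S^2/[\pi^2(n+M-1)^2]$. Therefore $\sum_{n>N}c_n\ge S^2/[\pi^2(N+M)]$. Together with Eq. (S13) and $\Phi\ge\Psi$, this proves the inequality in Eq. (11).

### A matching construction

Fix a small $\delta>0$ and let $\Omega\to\infty$. Constants may depend on $M$ and $\delta$.

*The modes.* Choose smooth even functions $0\le\chi_p\le1$ that equal $1$ for $|\omega|\le\omega_p$ and vanish for $|\omega|\ge\omega_p+\delta$. Set $\chi_0=0$. Let $\psi_p$ have Fourier transform $(\chi_p-\chi_{p-1})(\omega/\Omega)$, which is supported in the band

$$
\omega_{p-1}\Omega\le|\omega|\le(\omega_p+\delta)\Omega .
$$

Then $\psi_p(t)=\Omega\varphi_p(\Omega t)$ for a fixed Schwartz function $\varphi_p$.

Set $T_p=p^{-2}+2\delta$ and $a=2M^2\ln\Omega$. Let $U$ be spanned by $e^{-at}\cos\omega t$ and $e^{-at}\sin\omega t$, where $\omega$ ranges over the points of $(2\pi/T_p)\mathbb Z$ in band $p$, for $p=1,\dots,M$. This is a mode space, and

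$$
\dim U\le\frac\Omega\pi\sum_pT_p(\omega_p-\omega_{p-1}+\delta)+2M\le\frac\Omega\pi(S+C_M\delta)+2M, \tag{S14}
$$

where $C_M$ depends only on $M$. By Poisson summation, every translate of

$$
\phi_p(t)=e^{-at}\sum_{n\in\mathbb Z}\psi_p(t+nT_p)
$$

belongs to $U$ when restricted to $t\ge0$.

*Damping removes the periodic copies.* We claim that

$$
\int_{-T_p+\delta}^\infty|\phi_p-\psi_p|\,dt=O(a/\Omega). \tag{S15}
$$

On $t\ge T_p/2$, the integral of $|\phi_p|$ is at most $\|\psi_p\|_1\sum_{n\ge0}e^{-a(n+1/2)T_p}=O(1/\Omega)$. The integral of $|\psi_p|$ there decays faster than any power of $\Omega$.

On $[-T_p+\delta,T_p/2]$, the factor $e^{-at}$ is bounded by a fixed power of $\Omega$. The terms with $n\ne0$ have $|t+nT_p|\ge\delta$, so their total contribution decays faster than any power. The same holds for $(e^{-at}-1)\psi_p(t)$ on the part where $|t|>1/a$. The remaining part contributes at most $2a\int|t\,\psi_p(t)|\,dt=O(a/\Omega)$. This proves Eq. (S15).

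*Approximating a step.* Fix a smooth function $\vartheta$ that equals $0$ for $t\le-1$ and $1$ for $t\ge0$. Let $F_s(t)=\vartheta(t)\mathbb 1_{\{t\le s\}}$, which agrees with $\mathbb 1_{[0,s]}$ on $t\ge0$. For $0\le s\le p^{-2}+\delta$, define

$$
v_{s,p}=\sum_{p'\le p}(\phi_{p'}*F_s)\Big|_{t\ge0}\in U .
$$

Only arguments of $\phi_{p'}$ that are at least $-s\ge-T_{p'}+\delta$ occur here. By Eq. (S15) and Young's inequality, replacing each $\phi_{p'}$ by $\psi_{p'}$ changes $v_{s,p}$ by $O(a/\Omega)$ in both $L^1$ and $L^2$. This error is $o(\Omega^{-1/2})$.

The sum $\sum_{p'\le p}\psi_{p'}$ has Fourier transform $\chi_p(\omega/\Omega)$. Moreover, $i\omega\hat F_s(\omega)=\widehat{\vartheta'}(\omega)-e^{-i\omega s}$, so $|\omega\hat F_s(\omega)|\to1$ as $|\omega|\to\infty$, uniformly in $s$. Plancherel's theorem now gives

$$
\ell_U(s)\le\frac{1+o(1)}{2\pi}\int_{|\omega|>\omega_p\Omega}\frac{d\omega}{\omega^2}=\frac{1+o(1)}{\pi\omega_p\Omega}, \tag{S16}
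$$

uniformly for $s\le p^{-2}+\delta$. Using this on each $\mathcal I_p$ yields

$$
\int_0^1W\ell_U\,ds\le(1+o(1))\frac{S}{\pi\Omega}.
$$

*The last term in Eq. (S13).* For $s\le1+\delta$, Eq. (S16) with $p=1$ gives $J_U(s)\ge s-O(1/\Omega)$. The range $j^{-2}\le s\le1+\delta$ therefore contributes $O(\Omega^{-2})$.

Since $\psi_1$ is an approximate identity, $v=v_{1+\delta,1}$ converges to $\mathbb 1_{[0,1+\delta]}$ in $L^1$ and $L^2$. Hence

$$
J_U(s)\ge\frac{\big(\int_0^sv\big)^2}{\|v\|^2}\longrightarrow1+\delta
$$

uniformly for $s\ge1+\delta$. This range contributes nothing for large $\Omega$.

*Conclusion.* We have shown that $\Psi[U]\le\Phi_\infty+(2+o(1))S/(\pi\Omega)$. Choose $\Omega=\pi(N-2M-1)/(S+C_M\delta)$, so that $\dim U\le N-1$ by Eq. (S14). Eq. (S11) gives

$$
\limsup_{N\to\infty}N(\Phi_N-\Phi_\infty)\le\frac{2S(S+C_M\delta)}{\pi^2}.
$$

Letting $\delta\to0$ completes the proof of Eq. (11).

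For the Bayesian observer, Eq. (S8) with $J_L(s)=s$ and $T=1$ gives $\liminf\mathcal H_{\rm Bayes}/\epsilon L^2\ge\Phi_\infty$. Conversely, $\mathcal H_{\rm Bayes}\le\mathcal H_N$ for every $N$, and $\Phi_N\to\Phi_\infty$. This proves Eq. (9).

## S6. Normal networks

A single population with real rate $a$ has $J_a(s)=2(1-e^{-as})^2/a$. Direct integration gives

$$
\int_0^TJ_a\,ds=T^2\mathcal B(aT),\qquad \mathcal B(x)=\frac{2x-3+4e^{-x}-e^{-2x}}{x^2}\le\beta .
$$

If $\hat K$ is normal, it has an orthonormal eigenbasis with eigenvalues $\lambda_n$, and $\hat G=(\hat K+\hat K^T)^{-1}$. Let $b_n$ be the components of $\boldsymbol b$ in this basis, so that $\sum_n|b_n|^2=1$. Then

$$
J(s)=\sum_n|b_n|^2\,2\,{\rm Re}\,\lambda_n\Big|\int_0^se^{-\lambda_nt}dt\Big|^2\le\sum_n|b_n|^2J_{{\rm Re}\,\lambda_n}(s).
$$

Thus $\int_0^TJ\le\beta T^2$ for every $T$. Taking $T=1/(2\beta j^2)$ gives

$$
\int_0^T\big(1-j^2J\big)_+ds\ge T-j^2\beta T^2=\frac1{4\beta j^2}.
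$$

Eq. (S8) with horizon $1/(2\beta)$ is uniform in the network size. It yields $\liminf\mathcal H/\epsilon L^2\ge\Phi_\infty/(2\beta)$, which together with Eq. (9) proves Eq. (12).

For sharpness, let $M=1$ and $T=1/(2\beta)$. The function $\mathcal B$ is positive and vanishes at $0$ and $\infty$, so we can choose $a$ such that $aT$ maximizes it. Differentiating $T^2\mathcal B(aT)$ with respect to $T$ gives $J_a(T)=2\beta T=1$. Since $J_a$ is strictly increasing,

$$
2\int_0^\infty(1-J_a)_+\,ds=2(T-\beta T^2)=\frac1{2\beta}.
$$

Take a symmetric $2\times2$ matrix $\hat K$ with eigenvalues $a$ and $\delta/3$, whose eigenvectors have squared overlaps $1-\delta$ and $\delta$ with $\boldsymbol b$. Then $J=(1-\delta)J_a+\delta J_{\delta/3}$, and $J(\infty)\ge6>4$. For $M=1$, Eq. (5) contains only terms with $l=i$. Eq. (6) therefore gives

$$
\lim_{\tau_{\rm input}\to\infty}\frac{\mathcal H}{\epsilon L^2}\le2\int_0^\infty\big(1-(1-\delta)J_a\big)_+ds .
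$$

Since $J_a(\infty)>1$, the right-hand side tends to $1/(2\beta)$ as $\delta\to0$. Hence Eq. (12) is sharp for a binary input.
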